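# A Sharp Replication Threshold for the Collapse of Multiple Objective Probabilistic Branch and Bound with Re-evaluation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multiple objective probabilistic branch and bound (MOPBnB) keeps a subregion only if it contains a sample whose estimated objective vector is non-dominated. We ask what is left when this rule is applied forever. We consider $m\ge2$ Lipschitz objectives of $n$ continuous variables, independent normal noise of constant variance, $B$-fold branching, and a prescribed number $R_k$ of fresh replications per point at iteration $k$. For $R_k=\lceil B^{2(k-c(\ln k)^m)/n}\rceil$, the answer changes at an explicit constant $c^*$ that depends only on $m$ and $B$. If $c>c^*$, and for every smaller schedule, the retained region almost surely shrinks to finitely many points. None of them is Pareto optimal when the Pareto optimal set has zero volume. If $0<c<c^*$, and the objectives are continuously differentiable and conflict outside a thin set, the limit is almost surely infinite.

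## 1 INTRODUCTION

A decision maker who wants to study trade-offs needs a range of Pareto optimal solutions. Partition-based algorithms describe such a range by a union of boxes. The MOPBnB algorithm of Huang and Zabinsky (2014) samples each box, prunes the boxes without a non-dominated sample, and branches the rest. Its authors observed that noise reduced the size and spread of the output. On one test function they obtained 1,589 non-dominated points without noise and 22 with noise.

The existing analysis bounds the probability that the retained region meets a set of good solutions. Huang and Zabinsky (2025) obtain asymptotic convergence for a variant that averages neighboring observations and can reinstate pruned boxes. For permanent pruning they restate the earlier bound, and their experiments cap the replications at 1,000. We know of no result on the limit of the retained region under permanent pruning. We therefore ask: *how many replications are needed for this limit to be more than a finite set?*

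A second group of studies concerns genetic drift, the chance loss of lineages from a finite population. Cannings (1974) analyzed exchangeable populations, and Donnelly (1986) allowed their size to vary. Drift motivates niching in multiple objective genetic algorithms (Fonseca and Fleming 1993), and it has been bounded sharply for estimation of distribution algorithms (Doerr and Zheng 2020). Dinot et al. (2023) proved that re-evaluation can make a multiple objective evolutionary algorithm on bit strings much less tolerant of noise. In MOPBnB, the dominance filter sets the population size, and the differences between siblings shrink at every iteration.

We show that, under the assumptions of Section 2, the threshold among the schedules $R_k(c)$ lies at $c^*$, where

$$R_k(c)=\left\lceil B^{2(k-c(\ln k)^m)/n}\right\rceil,\qquad c^*=\frac1{(m-1)!\,(B-1)\ln\frac{B}{B-1}}.\tag{1}$$

In particular, every polynomial schedule leads to a finite limit, as does every geometric schedule with ratio below $B^{2/n}$.

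The idea is as follows. Sibling boxes created at iteration $k$ cannot be told apart for about $c(\ln k)^m$ iterations. Meanwhile, drift removes one of their two lineages at rate $1/(c^*(\ln k)^{m-1})$. Both survive with probability about $k^{-c/c^*}$, which is summable exactly when $c>c^*$.

Section 2 specifies the algorithm, and Section 3 analyzes it. Section 4 applies the results to test functions, and Section 5 concludes.

## 2 The Algorithm and Its Limit Set

The problem is to minimize $f=(f_1,\dots,f_m)$, $m\ge2$, over a compact hyper-rectangle $S\subset\mathbb R^n$ of positive volume. The set $S$ is the *box* of depth 0. Each box has $B\ge2$ closed children, obtained by cutting its first longest side into equal parts. Boxes of depth $k$ are congruent, with sides between constant multiples of $h_k=B^{-k/n}$. A box counts as its own descendant.

**MOPBnB with a prescribed replication schedule**

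**Step 0. Initialize:** Choose $\alpha,\delta\in(0,1)$ and positive integers $R_1,R_2,\dots$. Set $\mathcal A_0=\{S\}$ and $k=1$.

**Step 1. Branch and sample:** In each child of a box in $\mathcal A_{k-1}$, add uniform points to the inherited ones until there are
$$N_k=\left\lceil \ln(\alpha B^{-k})/\ln(1-\delta)\right\rceil.$$

**Step 2. Estimate:** At each of these points, average $R_k$ new replications.

**Step 3. Prune:** Let $\mathcal A_k$ consist of the children with a point whose estimate is non-dominated among all estimates of this iteration. Increase $k$ and return to Step 1.

We have removed the stopping condition of the original algorithm and replaced its two-stage rule for $R_k$ by a fixed schedule. Corollary 5 returns to that rule. The original replicates every current point at every iteration, and we take these replications to be new. Implementations that carry old replications forward are not covered.

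Our object is the *limit set*
$$\Sigma_\infty=\bigcap_k\ \bigcup_{\sigma\in\mathcal A_k}\sigma .$$
It is nonempty and compact. By König's lemma, its points are the limits of the infinite lines of descent of retained boxes.

We assume (A1) throughout. Only Theorem 6 needs (A2).

**(A1)** The function $f$ is Lipschitz. Replications are independent. Each equals $f(x)$ plus a centered normal vector with independent components, whose variances are positive and do not depend on $x$.

**(A2)** The function $f$ is continuously differentiable. Let $S_0$ be the set of points at which no direction $v$ and indices $l,l'$ satisfy $\nabla f_l\cdot v<0<\nabla f_{l'}\cdot v$. For some $d_0$, every sufficiently deep box has a descendant $d_0$ levels below it that is disjoint from $S_0$.

The condition on $S_0$ holds, for example, if $S_0$ lies in a hyperplane.

We rescale the objectives so that all variances equal one, and put $s_k=R_k^{-1/2}$. Norms are maximum norms. We choose $L$ so that $\operatorname{diam}f(\sigma)\le Lh_k$ at depth $k$. For a family $\mathcal U$ of boxes, $f(\mathcal U)$ is the image of their union. Constants $C$ do not depend on the iteration and may change from line to line.

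It is convenient to generate the points and estimates in advance for all boxes, pruned or not. Except in Theorem 7, we fix the points arbitrarily. Let $\mathcal F_k$ be generated by the estimation errors up to depth $k$. The *run from* a nonempty family $\mathcal U$ of boxes of depth $K$ is the algorithm started with $\mathcal A_K=\mathcal U$, using these same estimates.

## 3 Performance Analysis

Lemmas 1 and 2 describe one iteration among boxes with nearly equal objective values. Lemma 3 gives the rate at which their lineages are lost. The main results are Theorem 4, which proves collapse for $c>c^*$, and Theorem 6, which shows that $c^*$ is sharp. Theorem 7 gives conditions under which nothing is lost.

Let $K_N$ be the number of non-dominated vectors among $N$ i.i.d. vectors with $m$ independent continuous coordinates. We use three known facts.

- The mean satisfies $EK_N\sim(\ln N)^{m-1}/(m-1)!$ (Barndorff-Nielsen and Sobel 1966).
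- The variance has exact order $(\ln N)^{m-1}$ (Bai et al. 1998).
- The variable $(K_N-EK_N)/\sqrt{\operatorname{Var}K_N}$ is asymptotically standard normal (Baryshnikov 2000, Bai et al. 2005).

The squares of the standardized variables have mean one, as does their limit, so they are uniformly integrable. Hence, for fixed $\epsilon>0$,
$$P(|K_N-EK_N|>\epsilon EK_N)=o\big((\ln N)^{-(m-1)}\big).\tag{2}$$

We also use a simple coupling. Two normal vectors with covariance $s^2I$ and means within $\epsilon s$ can be made equal except with probability $m\epsilon$. The next lemma improves on this by confining the non-dominated points to a small region, as in Bai et al. (2005).

**Lemma 1** Let $\nu\ge3$ and $N\le\nu$. Let $Y_1,\dots,Y_N$ be independent normal vectors with covariance $I$, whose means form a set of diameter at most $\epsilon\le1/\ln\nu$. Let $J$ be the set of non-dominated indices. Then

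(a) $P(|J|>C(\ln\nu)^m)\le C\nu^{-5}$;

(b) the law of $J$ is within total variation distance $C\epsilon(\ln\nu)^{m+1}+C\nu^{-5}$ of its law under equal means.

*Proof.* Translate so that all means have norm at most $\epsilon$, and put $r=4\sqrt{\ln\nu}$. All $Y_i$ lie in the cube $\|y\|\le r$, except with probability $C\nu^{-7}$. Since $\epsilon r\le4$, their densities on this cube are $1+O(\epsilon r)$ times the standard normal density.

Let $F(y)=\prod_l\Phi(y_l)$, where $\Phi$ is the standard normal distribution function. The bound $(\ln\Phi)'(x)\le|x|+1$ gives $P(Y_i\le y)\ge F(y)/C$ on the cube. Define
$$\Gamma=\{y:\|y\|\le r,\ F(y)\le C_1\ln\nu/N\}.$$
For large $C_1$, a point in the cube but outside $\Gamma$ is non-dominated with probability at most $(1-F(y)/C)^{N-1}\le\nu^{-6}$. So, except with probability $C\nu^{-5}$, all non-dominated points lie in $\Gamma$. In that case $J$ is obtained by comparing only the points in $\Gamma$.

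A product of $m$ independent uniform variables is at most $x<1$ with probability $x\sum_{p<m}(\ln(1/x))^p/p!$. Hence $\Gamma$ has standard normal measure at most $C(\ln\nu)^m/N$. Chernoff's bound for the number of points in $\Gamma$ proves (a).

For (b), record $Y_i$ only when it lies in $\Gamma$. Changing its mean to zero changes the law of this record by at most $C\epsilon r(\ln\nu)^m/N$ in total variation. Sum over $i$. □

From now on, $j\to\infty$ is a reference iteration, and estimates are uniform in the past of the run. Put
$$M=\frac{(\ln j)^{m-1}}{(m-1)!},\quad \Lambda=(\ln j)^{4m},\quad \psi(x)=Bx\big(1-e^{-1/(Bx)}\big),\quad \theta=\frac1{B\ln\frac B{B-1}}.$$
The function $\psi$ is increasing and less than 1. The ratio $\psi(x)/x$ is strictly decreasing and equals 1 at $\theta$.

Given a tolerance $\epsilon$, call a transition from $a$ boxes to $a'$ boxes *regular* if
$$|a'/M-\psi(a/M)|\le\epsilon\,\psi(a/M).$$

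**Lemma 2** Let $1\le a\le\Lambda$ and $j\le k\le2j$. Give each of $Ba$ boxes $N_k$ independent standard normal vectors. Let $a'$ count the boxes with a non-dominated vector. For fixed $\epsilon\in(0,1)$, the transition from $a$ to $a'$ is regular with probability $1-o(1/M)$.

*Proof.* Put $q=Ba$, so that $M\psi(a/M)=q(1-e^{-M/q})$. Since $\ln(qN_k)\sim\ln j$, (2) shows that the number $K$ of non-dominated vectors satisfies $|K/M-1|\le\epsilon/4$, except with probability $o(1/M)$.

Given such a $K$, their indices form a uniform subset. At a cost $K^2/(qN_k)=o(1/M)$ in total variation, we may replace their boxes by $K$ independent uniform choices.

If $q\le M/(\ln M)^2$, then $q(1-e^{-M/q})\sim q$. All boxes are chosen, except with probability $qe^{-K/q}=o(1/M)$.

Otherwise, the mean number chosen is $q(1-e^{-K'/q})$, where $K'=-Kq\ln(1-1/q)\sim K$. By concavity, this is within a factor $1\pm\epsilon/2$ of $q(1-e^{-M/q})$, which is at least $M/(2(\ln M)^2)$. Each choice affects the count by at most one. The bounded differences inequality bounds the probability of a further relative deviation $\epsilon/2$ by $2\exp(-\epsilon^2M/(C(\ln M)^4))=o(1/M)$. □

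We follow lineages by the classical calculation for exchangeable populations (cf. Cannings 1974). Suppose a family of $a$ boxes contains $r$ disjoint classes, which children inherit. Let $G\in[0,1]$ be the product of the class sizes divided by $a(a-1)\cdots(a-r+1)$, with $G=0$ if $a<r$.

If a uniform subset of $a'\ge r$ of the $Ba$ children is retained, counting ordered $r$-tuples shows that the new value $G'$ satisfies
$$E[G'\mid a']=G\prod_{p=1}^{r-1}\frac{B(a-p)}{Ba-p}\qquad(a\ge r).\tag{3}$$
Each factor is at most $1-\gamma(a)$, with equality for $p=1$, where $\gamma(a)=(B-1)/(Ba-1)$. For fixed $x>0$,
$$\gamma(x\theta M)\sim\frac1{x\,c^*(\ln j)^{m-1}}.\tag{4}$$

**Lemma 3** Fix $w>0$. Let $t\sim w(\ln j)^m$ and $j\le i<i+t\le2j$. Condition on $\mathcal F_i$, and let $\mathcal U\subseteq\mathcal A_i$ have at most $\Lambda$ boxes. Suppose $\operatorname{diam}f(\mathcal U)\le j^{-10}s_k$ for $i<k\le i+t$.

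(a) With probability at least $1-j^{-3}$, the family $\mathcal U$ has at most $\Lambda$ descendants in each of $\mathcal A_i,\dots,\mathcal A_{i+t}$.

(b) If $\mathcal U$ is divided into $r\in\{2,3\}$ classes, all classes have descendants in $\mathcal A_{i+t}$ with probability at most $j^{-(r-1)w/c^*+o(1)}+j^{-3}$.

*Proof.* Modify the run after iteration $i$ by giving all points in descendants of $\mathcal U$ a common mean. Let $a_k$ count the descendants retained at iteration $k$.

While $a_k\le\Lambda$, the next iteration has at most $j^2$ modified points. The two runs can then be kept equal, except with probability $mj^{-8}$. Lemma 1(a) gives $a_{k+1}\le\Lambda$, except with probability $Cj^{-10}$. These exceptions total $O(j^{-7})$. This proves (a) and lets us work with the modified run.

Define regularity using the number of children that would be retained if all unmodified points were ignored. This number is at least $a_{k+1}$. Fix $\eta\in(0,1)$ and put $\bar a=(1+\eta)\theta M$. The iterates of $\psi$ from 2 decrease to $\theta$. We can therefore fix $b$ and $\epsilon$ so that any $b$ consecutive regular transitions end with at most $\bar a$ boxes.

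By Lemma 2, the probability of more than $\eta t/(2b)$ irregular transitions from sizes in $[1,\Lambda]$ is at most $2^t\,o(1)^{\eta t/(2b)}\le e^{-t}$. Let $Q_k$ count the iterations $p\in[i,k)$ with $a_p\le\bar a$. Outside the exceptional events, survival of all classes implies $Q_{i+t}\ge(1-\eta)t$ and $G_{i+t}\ge\Lambda^{-3}$.

The modified estimates are i.i.d. and independent of the others. Hence, given the past and $a_{k+1}$, the retained children form a uniform subset, whatever the outside competition. By (3), $G_k(1-\gamma(\bar a))^{-(r-1)Q_k}$ is a supermartingale. Markov's inequality bounds the probability in (b) by
$$\Lambda^3(1-\gamma(\bar a))^{(r-1)(1-\eta)t}+O(j^{-7}).$$
Apply (4) and let $\eta\downarrow0$. □

**Theorem 4** Assume (A1). Suppose $R_k\le R_k(c)$ for some $c>c^*$ and all large $k$. Then, for every run,

(a) $E|\mathcal A_k|=O((\ln k)^{m-1})$;

(b) $E|\Sigma_\infty|<\infty$;

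(c) for each fixed $Z\subset S$ of Lebesgue measure zero, $\Sigma_\infty\cap Z=\emptyset$ almost surely.

*Proof.* Choose $w\in(c^*,c)$ and let $T(j)=j+\lceil w(\ln j)^m\rceil$. Since $m\ge2$, for large $j$ and $j<k\le T(j)$,
$$Lh_j/s_k\le CB^{-(c-w)(\ln j)^m/n}\le j^{-10}.\tag{5}$$

Call $\sigma\in\mathcal A_j$ a *fork* if at least two of its children have descendants in $\mathcal A_{T(j)}$. Let $F_j$ count the forks of depth $j$, and put $u_j=E|\mathcal A_j|$. Lemma 3(b), applied at iteration $j+1$ to each pair of retained siblings, gives $\eta>0$ such that
$$EF_j\le j^{-1-\eta}u_j\quad\text{for large }j.\tag{6}$$

(a) Let $j(k)=\min\{j:T(j)\ge k+1\}$, so that $j(k)\le k$ and $j(k)\sim k$. Let $V_k$ count the ancestors of $\mathcal A_k$ at depth $j(k)$. In the forest of ancestors of $\mathcal A_k$, a branch point at depth $i<j(k)$ is a fork, because $T(i)\le k$. Thus $V_k\le C+B\sum_{i<k}F_i$.

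Divide the children of $\mathcal A_k$ into at most $V_k+B|\mathcal A_k|/k$ groups, each with at most $k$ boxes and a common ancestor at depth $j(k)$. A group has $O(k^2)$ points. By (5), their estimates can be coupled with i.i.d. ones, except with probability $O(k^{-8})$. Each group therefore contributes at most $C(\ln k)^{m-1}$ retained boxes in expectation. Hence
$$u_{k+1}\le C(\ln k)^{m-1}\Big(1+\sum_{i<k}i^{-1-\eta}u_i+\frac{u_k}k\Big).$$

Let $v_k=\max_{2\le i\le k}u_i/(\ln i)^{m-1}$. The series $\sum i^{-1-\eta}(\ln i)^{m-1}$ converges. Splitting off finitely many of its terms gives $u_{k+1}/(\ln(k+1))^{m-1}\le C+v_k/2$ for large $k$. So $v_k$ is bounded.

(b) By (a) and (6), $\sum_jEF_j<\infty$. Infinite lines of descent can separate only at forks, so there are at most $C+B\sum_jF_j$ of them.

(c) Fix a large $K$. At each iteration $k+1>K$, replace the mean of every point by the value of $f$ at the center of its ancestor box of depth $j(k)$. By (5) and (a), this modified run can be coupled to equal the original forever, except with probability
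$$C\sum_{k\ge K}u_kN_{k+1}j(k)^{-10},$$
which tends to zero as $K\to\infty$. For a box $\beta$ of depth $j\ge K$, the law of the modified families $\mathcal A_k$, $k\le T(j)$, is invariant under permuting the children of $\beta$ together with their subtrees.

From each box $\xi_K$ of depth $K$, define a random line of descent in the modified run. Choose $\xi_{j+1}$ uniformly among the children of $\xi_j$ that have descendants in $\mathcal A_{T(j)}$, or among all its children if none has.

The permutations above do not affect the choices that lead to $\xi_j=\beta$. Given $\xi_j=\beta$, each child is therefore chosen with probability $1/B$. The limit of the line is thus uniform on $\xi_K$, and it avoids $Z$ almost surely.

If there is no fork of depth at least $K$, every infinite retained line is one of these finitely many lines. Hence $P(\Sigma_\infty\cap Z\ne\emptyset)$ is at most the coupling error plus $\sum_{j\ge K}EF_j$. Let $K\to\infty$. □

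For comparison with (a), covering a Pareto optimal set that is an $(m-1)$-dimensional surface takes at least a constant times $B^{k(m-1)/n}$ boxes.

**Corollary 5** Assume (A1), with new replications at every iteration. Let $R_k$ follow the two-stage rule of Huang and Zabinsky (2014), truncated at any fixed cap. Then $\Sigma_\infty$ is almost surely finite. If the Pareto optimal set has measure zero, then $\Sigma_\infty$ almost surely contains no Pareto optimal solution.

*Proof.* That rule makes $R_k$ nondecreasing, so the capped sequence is eventually constant. The algorithm then coincides with a run from some family at some depth with a constant schedule. There are countably many such runs, and Theorem 4 applies to each. □

The constant in Theorem 4 cannot be improved for any problem satisfying (A2).

**Theorem 6** Assume (A1) and (A2), and let $R_k=R_k(c)$ with $0<c<c^*$. Then $f(\Sigma_\infty)$, and hence $\Sigma_\infty$, is almost surely infinite.

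*Proof.* See Appendix A. □

Finally, when every solution is Pareto optimal in a uniform sense, the same exponential rate suffices to keep them all.

**Theorem 7** Assume (A1), and suppose $\max_l(f_l(y)-f_l(x))\ge\lambda\|y-x\|$ for some $\lambda>0$ and all $x,y\in S$. There is a constant $C_0$ such that, if $R_k\ge C_0kB^{2k/n}$ for all $k$, then $P(\Sigma_\infty=S)\ge1-\alpha$.

*Proof.* Let the *core* of a box be its concentric copy with volume fraction $1-(1-\delta)^3$. The points generated in advance for a box are i.i.d. uniform. So some core has no sample point with probability at most $\sum_kB^k(\alpha B^{-k})^3\le\alpha/2$.

For some $\zeta>0$, each core of depth $k$ is at distance at least $\zeta h_k$ from the other boxes of that depth. Suppose all errors at depth $k$ are less than $\lambda\zeta h_k/2$. Then no point of another box dominates a core point. By transitivity, a box with a core point contains a non-dominated point.

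The error condition fails at some depth with probability at most $\sum_k2mB^kN_k\exp(-\lambda^2\zeta^2C_0k/8)$. This is below $\alpha/2$ for large $C_0$. □

## 4 Test Functions

We apply the theorems to two problems with $m=B=2$ and noise as in (A1), so that $c^*=1/\ln2$. The statements are asymptotic, and we report no simulations.

- **Fonseca and Fleming function.** Here $S=[-4,4]^2$ and $f_{1,2}(x)=1-\exp(-\|x\mp p\|_2^2)$, with $p=(1,1)/\sqrt2$. The gradients are linearly independent off the diagonal, so (A2) holds. The Pareto optimal set is the segment from $-p$ to $p$. With $c=\omega c^*$, the schedule (1) becomes
$$R_k=\left\lceil 2^k\,k^{-\omega\ln k}\right\rceil.$$
For $\omega>1$, the limit set is almost surely finite and misses the segment. For $0<\omega<1$, it is almost surely infinite.

- **Linear trade-off.** Let $f(x)=(x,1-x)$ on $[0,1]$, so that every pruning decision is a mistake. With $R_k=\lceil4^kk^{-2\omega\ln k}\rceil$, the limit set is almost surely finite for $\omega>1$ and infinite for $0<\omega<1$. With $R_k\ge C_0k4^k$, it is the whole interval with probability at least $1-\alpha$.

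## 5 Conclusion

With permanent pruning and fresh replications under (A1), the retained region collapses to finitely many points whenever $R_k\le R_k(c)$ eventually, for some $c>c^*$. Under (A2), this constant is sharp. It does not depend on the objectives, the noise variances, $\alpha$ or $\delta$. Collapse occurs even for schedules such as $R_k=k^2$, under which all estimation errors tend to zero uniformly, almost surely.

Theorem 6 does not say that the limit set covers the Pareto optimal set, and its size for $c<c^*$ remains open. So do the case $c=c^*$, the uncapped two-stage rule, correlated noise, and implementations that reuse replications.

## A Proof of Theorem 6

Throughout, $R_k=R_k(c)$ and $\tau=c(\ln j)^m$. For $j-2\le k\le j+3\tau$ we have $s_k\sim B^{\tau/n}h_k$. For all large $k$, we have $h_k\le s_k$ and $s_{k+1}\le\rho s_k$, where $\rho=B^{-1/(2n)}$.

Let $\Omega_k$ be the event that, at every depth $i>k$, all errors have norm at most $i^{3/4}s_i$. It is independent of $\mathcal F_k$. A union bound gives $P(\Omega_k)\ge1-e^{-k}$ for large $k$.

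We first show that the rate in Lemma 3 is attained when there is no outside competition.

**Lemma 8** Fix $w>0$ and an integer $d\ge0$. Let $t\sim w(\ln j)^m$ and $j\le i<i+t\le2j$. Consider the run from a family $\mathcal U$ of at most $\Lambda$ boxes of depth $i$, with $\operatorname{diam}f(\mathcal U)\le\Lambda^{-4}s_k$ for $i<k\le i+t$. Let $A\ne A'$ be descendants of $\mathcal U$ at depth $i+d$. With probability at least $j^{-w/c^*-o(1)}$, both have descendants in $\mathcal A_{i+t}$, and $|\mathcal A_k|\le\Lambda$ for $i\le k\le i+t$.

*Proof.* Fix $\eta\in(0,1)$ and put $\underline a=(1-\eta)\theta M$. Choose a tolerance $\epsilon<1/4$ such that $(1-\epsilon)\psi(x)\ge(1+\epsilon)x$ for $0<x\le(1-\eta)\theta$. A regular transition from $a$ to $a'$ then satisfies
$$2\le a'\le\Lambda,\qquad a'\ge\min\{(1+\epsilon)a,\underline a\}.$$
By Lemma 1(b) with $\nu=j^2$, a transition from at most $\Lambda$ boxes is within total variation distance $\Lambda^{-3}$ of the transition with equal means.

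Fix lines of descent through $A$ and $A'$. In each of the first $b=d+\lceil\ln M/\ln(1+\epsilon)\rceil$ iterations, require a regular transition that retains both lines. By Lemma 2 and exchangeability, each requirement has conditional probability at least
$$(2-o(1))(B\Lambda)^{-2}-\Lambda^{-3}\ge(B\Lambda)^{-2}.$$
Since $b=O(\ln\ln j)$, all are met with probability at least $j^{-o(1)}$. The family then has between $\underline a$ and $\Lambda$ boxes.

From then on, use the descendants of $A$ and of $A'$ as the two classes. Let $H_k=G_k$ if all transitions so far were regular, and $H_k=0$ otherwise. A positive $H_k$ is at least $\Lambda^{-2}$. When $H_k>0$, Lemma 2 and (3) give
$$E[H_{k+1}\mid\mathcal F_k]\ge H_k(1-\gamma(\underline a))(1-o(1/M))-\Lambda^{-3}\ge H_k\big(1-\gamma(\underline a)-o(1/M)\big).$$
Since $H_k\le1$, (4) yields $P(H_{i+t}>0)\ge j^{-w/((1-\eta)c^*)-o(1)}$. Let $\eta\downarrow0$. □

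Next we show that, from any configuration, some lineage soon becomes free of outside competition.

**Lemma 9** Let $t=\lceil\tau/5\rceil$ and $k=j+2t$. For any run, given $\mathcal F_{j-2}$, the following holds with probability $1-o(1)$. Some $\sigma\in\mathcal A_j$ has between 1 and $\Lambda$ descendants in $\mathcal A_k$, and
$$\max_l\,(y_l-f_l(x))\ge ks_k\tag{7}$$
for every $x\in\sigma$ and every value $y$ of $f$ on a box of $\mathcal A_k$ not descended from $\sigma$.

*Proof.* Let $z$ minimize the coordinate sum over $f(\mathcal A_{j-1})$. We use an augmented Chebyshev function (cf. Steuer and Choo 1983),
$$\Psi(y)=\max_l(y_l-z_l)+\sum_l(y_l-z_l).$$
It is $(m+1)$-Lipschitz and strictly increasing in each coordinate. Moreover,
$$\Psi(y)\ge\Psi(y')\quad\text{implies}\quad\|y-y'\|\le m\max_l(y_l-y_l').\tag{8}$$
Indeed, let $u$ be the maximum on the right. Then $u\ge0$, and $0\le\Psi(y)-\Psi(y')\le mu+y_l-y_l'$ for every $l$. In particular, $\|y-z\|\le m\Psi(y)$ on $f(\mathcal A_{j-1})$.

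Each of the next three statements holds with probability $1-o(1)$.

*Few boxes are close to $z$.* At iteration $j-1$, take $\nu=B^jN_j$ and group the points by their true values into cubes of side $s_{j-1}/\ln\nu$. By Lemma 1(a) and a union bound, every group has at most $Cj^m$ non-dominated points. Call a box of $\mathcal A_{j-1}$ *near* if its image comes within $js_j$ of $z$. The images of near boxes meet $O(j^{2m})$ cubes, so there are $O(j^{3m})$ near boxes.

Repeat the argument at iteration $j$ for the children of near boxes, with $\nu=j^{3m+2}$. Let $\mathcal N$ consist of the boxes of $\mathcal A_j$ whose images come within $s_j\ln j$ of $z$. We obtain $|\mathcal N|\le C(\ln j)^{3m}\le\Lambda$.

*The minimum of $\Psi$ stays small.* We may assume that $\Omega_{j-1}$ holds. By a union bound, we may also assume that the errors at each depth $i\ge j$ in descendants of near boxes are at most $e_i=Cs_i\sqrt{i-j+\ln j}$. Let $\Psi_i$ be the minimum of $\Psi$ on $f(\mathcal A_i)$, so that $\Psi_{j-1}=0$. We claim that
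$$\Psi_i\le(m+1)\sum_{p=j}^i(Lh_p+2e_p)\le Cs_j\sqrt{\ln j}.$$

Suppose this holds for $i-1$. The minimum $\Psi_{i-1}$ is then attained in a descendant of a near box. Hence some point of iteration $i$ has estimated $\Psi$ at most $\Psi_{i-1}+(m+1)(Lh_i+e_i)$. Points not descended from near boxes have estimated $\Psi$ at least $js_j/m-(m+1)i^{3/4}s_i$, which is larger. The point with the least estimated $\Psi$ therefore has error at most $e_i$. It is non-dominated, which proves the claim.

*The survivors in $\mathcal N$ are separated.* Put $\Delta=j^{-11}s_{j+t}$. Apply Lemma 3(b) to each pair in $\mathcal N$ whose images are within $\Delta$ of each other. There are at most $\Lambda^2$ pairs, so with probability $1-o(1)$ no such pair has both lineages alive at iteration $j+t$. By Lemma 3(a), we may also assume that each member of $\mathcal N$ has at most $\Lambda$ descendants in $\mathcal A_k$.

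Now let $y^*$ minimize $\Psi$ on $f(\mathcal A_k)$. Let $\sigma$ be the depth $j$ ancestor of a box of $\mathcal A_k$ attaining $y^*$. Since $\|y^*-z\|\le Cs_j\sqrt{\ln j}$, we have $\sigma\in\mathcal N$.

Every $y$ in (7) satisfies $\|y-y^*\|\ge\Delta$. This follows from separation if its ancestor lies in $\mathcal N$, and from $\|y-z\|>s_j\ln j$ otherwise. By (8), the left side of (7) is at least $\Delta/m-Lh_j$. This exceeds $ks_k$, because $h_j\le s_k$ and $\Delta/s_k\sim j^{-11}B^{t/n}$. □

*Proof of Theorem 6.* We first prove the following claim: *for every run, $f$ is almost surely not constant on the limit set.*

Let $\mathcal E$ be the event that $f$ is not constant there. Call iteration $i$ *secure* if $P(\mathcal E\mid\mathcal F_i)\ge1/2$. It suffices to show that
$$P(\text{some iteration in }[j,j+2\tau]\text{ is secure}\mid\mathcal F_{j-2})\ge j^{-c/c^*-o(1)}.\tag{9}$$
Indeed, take successive values of $j$ spaced $\lceil2\tau\rceil+2$ apart. Since $c<c^*$, the bounds in (9) have infinite sum. The conditional Borel–Cantelli lemma gives infinitely many secure iterations, and Lévy's zero-one law gives $P(\mathcal E)=1$.

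*Step 1: Isolate a lineage.* Take $t$, $k$ and $\sigma$ from Lemma 9. Call the run from the descendants of $\sigma$ in $\mathcal A_k$ the *inner run*. We have $2i^{3/4}s_i<ks_k$ for $i>k$. On $\Omega_k$, (7) therefore prevents outside points from dominating inner points, and the actual run retains all boxes of the inner run.

Since $\Omega_k$ fails with probability at most $e^{-j}$, it suffices to prove (9) for the inner run, with $3/4$ in place of $1/2$ in the definition of a secure iteration.

*Step 2: Keep exactly two chosen lineages.* Fix $d$, and let $A\ne A'$ be depth $k+d$ descendants of the starting family of the inner run. We have $Lh_j\le j^{-10}s_i$ for $k<i\le k+t$. By Lemma 8, with probability at least $j^{-c/(5c^*)-o(1)}$, both lineages reach iteration $k+t$ and the inner run never exceeds $\Lambda$ boxes up to then.

Apply Lemma 3(b) at iteration $k+d$, with all other inner boxes as a third class. The probability that this event occurs and the third class also survives is at most $j^{-2c/(5c^*)+o(1)}$.

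Thus, with probability at least $j^{-c/(5c^*)-o(1)}$, the inner run at iteration $k+t$ has at most $\Lambda$ boxes, all descended from $A$ or $A'$, with both represented.

*Step 3: Prove the claim for runs whose starting boxes avoid $S_0$.* By compactness, the strict directional inequalities in (A2) hold with a uniform margin on these boxes. Take a starting box of the inner run, and move a small fixed multiple of $h_k$ each way from its center along such a direction. Uniform continuity of the gradients gives constants $d$ and $\lambda>0$, and descendants $A,A'$ of depth $k+d$, such that
$$\max_Af_l+g\le\min_{A'}f_l,\qquad \max_{A'}f_{l'}+g\le\min_Af_{l'},\qquad g=\lambda h_k.\tag{10}$$
Apply Step 2 to this pair.

Let $k_1$ be the last iteration with $Lh_k\le\Lambda^{-4}s_{k_1}$. Then $k_1=k+\tau-O(\ln\ln j)$. Apply Lemma 8 from $k+t$ to $k_1$, with $w=4c/5$ and one retained box from each lineage. Altogether, with probability at least $j^{-c/c^*-o(1)}$, exactly these two lineages are present at $k_1$, with at most $\Lambda$ boxes.

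Iteration $k_1+p$ samples at most $B^p\Lambda$ inner boxes. Suppose both lineages are still present. The least estimate of $f_l$ belongs to the lineage of $A$ with probability at least $1/(B^p\Lambda)$, because by (10) equalizing the means can only lower this probability. Independently, the same holds for $f_{l'}$ and $A'$. Both of these points are non-dominated.

Choose $p_0=O(\ln\ln j)$ so that $g/s_{k_1+p}\ge\rho^{-(p-p_0)}\ln j$ for $p>p_0$. Both lineages pass the next $p_0$ iterations with probability at least
$$\prod_{p\le p_0}(B^p\Lambda)^{-2}=j^{-o(1)}.$$

After that, both survive forever if all inner errors are less than $g/2$. This condition fails with probability at most
$$\sum_{p>p_0}2mB^p\Lambda N_{k_1+p}\exp\big(-\rho^{-2(p-p_0)}(\ln j)^2/8\big)=o(1).$$
If both survive, the limit set meets $A$ and $A'$, so $f$ is not constant on it. Since $k_1+p_0\le j+2\tau$, this proves (9), and hence the claim, for these runs.

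*Step 4: Prove the claim for all runs.* By (A2), we can take $A,A'$ in Step 2 to be two children of a box that avoids $S_0$, with $d=d_0+1$. When Step 2 succeeds, the inner run continues as a run covered by Step 3. Its conditional probability of a limit set on which $f$ is not constant is then one. This proves (9) in general.

*Step 5: Deduce the theorem.* Suppose $f(\Sigma_\infty)$ is finite, and let $y$ minimize the coordinate sum on it. For some $r>0$, every other value $y'$ satisfies $\max_l(y'_l-y_l)\ge4r$.

By compactness, for all large $K$, the image of each box of $\mathcal A_K$ lies within $r$ of one of these values. Almost surely, for all large $K$, every error after depth $K$ is less than $r$. Take such a $K$, and let $\mathcal U\subseteq\mathcal A_K$ consist of the boxes whose images lie within $r$ of $y$.

After iteration $K$, no outside point dominates a point descended from $\mathcal U$. Hence the limit set of the run from $\mathcal U$ lies in $\Sigma_\infty$, and $f$ equals $y$ on it. By the claim, this has probability zero for each of the countably many pairs $(K,\mathcal U)$. □
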